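# EVERYWHERE STRONGLY REGULAR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We ask whether a linear generalized equation over a closed convex set in $\mathbf R^n$ can have more than one solution when it is strongly regular at every solution, for every right-hand side. For polyhedra, cones and bounded sets it cannot. We prove that it also cannot, whatever the set, if the symmetric part of the matrix has at most one negative eigenvalue. This threshold is sharp. With two negative eigenvalues, uniqueness fails for an explicit set in $\mathbf R^5$, and in $\mathbf R^6$ there is no bound on the number of solutions. We also show that Robinson's homeomorphism theorem for normal maps does not extend to locally polyhedral sets.

**1. Introduction.** We study linear generalized equations

$$y\in Ax+\partial\psi_C(x), \tag{1.1}$$

where $A$ is an $n\times n$ matrix, $C\subset\mathbf R^n$ is nonempty, closed and convex, and $\partial\psi_C(x)$ is the normal cone to $C$ at $x$. Robinson [10] introduced *strong regularity* as the counterpart, for such problems, of nonsingularity. It requires that near a given solution the problem be uniquely solvable, with Lipschitzian dependence on $y$.

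Nonsingularity of a linear equation is a global property, whereas strong regularity is local. For cones the distinction disappears by homogeneity, as observed in [10, §3]. For other sets one may ask the following question. *If (1.1) is strongly regular at every solution, for every $y$, must its solutions be unique?* The corresponding statement about nonlinear equations is false, but the only nonlinearity in (1.1) is that of the normal cone.

The answer depends on the number $\nu(A)$ of negative eigenvalues of $\frac12(A+A^T)$, counted with multiplicity. If $\nu(A)\le1$, solutions are unique for every $C$. We deduce this from an index theorem which involves only one right-hand side and needs neither compactness nor a growth condition. If $\nu(A)=2$, uniqueness can fail. We give an example in $\mathbf R^5$ with two solutions and, for every $N$, an example in $\mathbf R^6$ with at least $N$ solutions. Uniqueness always holds for $n\le2$; we have not settled the dimensions $3$ and $4$.

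The positive results are in §2 and the counterexamples in §3. In §4 we draw some consequences and give examples which delimit the theorems. The determinant calculation underlying §3 is carried out in the appendix.

We finish with a comparison to earlier work. For polyhedral $C$ the question is answered affirmatively by Robinson's homeomorphism theorem [11], of which Ralph [9] gave another proof. For bounded $C$ it is answered by the theorem of Banach and Mazur [1]. Among results for nonpolyhedral sets, Yang and Yuan [13] characterized unique solvability over the second-order cone, and Ma and Sun [7] proved that the Aubin property implies strong regularity over $C^2$-cone reducible sets. The first result concerns a cone and the second is local, so neither decides our question.

Proving uniqueness by counting solutions with signs is a classical method; see Kolstad and Mathiesen [6] and Simsek, Ozdaglar and Acemoglu [12]. Those papers allow nonlinear maps but impose boundedness assumptions. Our proof in §2 combines this method with two familiar devices: reduction to a scalar aggregate, and approximation by injective maps as in Gowda and Sznajder [5]. The examples in §3 play, for (1.1), the role that those of Gale and Nikaidô [4] and Pinchuk [8] play for smooth equations.

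**2. Strong regularity and global uniqueness.** In this section we attach a sign to each strongly regular solution and show that these signs alternate when $\nu(A)\le1$. Positive definite and semidefinite matrices are not assumed to be symmetric.

DEFINITION. A solution $x_0$ of (1.1) for $y=y_0$ is *strongly regular* if there are neighborhoods $U$ of $y_0$ and $V$ of $x_0$ such that (1.1) has exactly one solution in $V$ for each $y\in U$, and this solution is a Lipschitzian function of $y$. We call (1.1) *everywhere regular* if every solution, for every $y$, is strongly regular.

The definition requires neither that solutions exist for all $y$ nor that the Lipschitz constants be uniform.

Let $\Pi$ be the Euclidean projector on $C$, and let

$$F(z):=A\Pi(z)+z-\Pi(z)$$

be the normal map of [11]. The map $z\mapsto(\Pi(z),F(z))$ is a homeomorphism of $\mathbf R^n$ onto the set of pairs $(x,y)$ satisfying (1.1), with inverse $z=x+y-Ax$. Thus $F$ is a local homeomorphism at a point $z$ corresponding to a strongly regular solution. Its local degree there is $\pm1$, and we call this number the *sign* of the solution. For a nondegenerate solution of a linear complementarity problem it is the sign of the principal minor indexed by the positive variables.

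We shall use three properties of the degree [2, Chapter 1]. It is invariant under admissible homotopies. Local degrees multiply under composition. Finally, if $H(w)-w$ always lies in a line $\mathbf Ra$, then the degree of $H$ at $y$ equals that of its restriction to $y+\mathbf Ra$.

Note that $\nu(A)\le1$ if and only if $A+aa^T$ is positive semidefinite for some $a\ne0$.

THEOREM 2.1. *Let $A+aa^T$ be positive semidefinite, with $a\neq0$, and call $\langle a,x\rangle$ the level of $x$. Fix $y\in\mathbf R^n$.*

(i) *If two distinct strongly regular solutions of (1.1) have the same sign, then there is a third solution whose level lies strictly between theirs.*

(ii) *If all solutions for this $y$ are strongly regular, then their levels are distinct, each bounded interval contains only finitely many of these levels, and the signs alternate as the level increases.*

PROOF. Put $M:=A+aa^T$. The solutions of level $\rho$ are the points of that level which satisfy

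$$y+\rho a\in Mx+\partial\psi_C(x).$$

This problem is monotone, so those points form a convex set [3, §2.3]. Hence a strongly regular solution, being isolated, is the only solution on its level.

We next derive a bound for solutions of the perturbed problem

$$y\in(A+\epsilon I)x+\partial\psi_C(x),\qquad 0\le\epsilon\le1. \tag{2.1}$$

Suppose that (1.1) has a strongly regular solution. Then there are $\delta>0$ and $b$ such that, whenever $\|w\|\le\delta$, (1.1) with right-hand side $y+w$ has a solution $x'$ with $\|x'\|\le b$. If $x$ solves (2.1), monotonicity of $\partial\psi_C$ gives

$$\langle w,x'-x\rangle\ge\langle A(x'-x),x'-x\rangle-\epsilon\langle x,x'-x\rangle\ge-\langle a,x'-x\rangle^2-\tfrac14\|x'\|^2 .$$

Taking $w=\delta x/\|x\|$ when $x\ne0$, we find that

$$\delta\|x\|\le\delta b+\big(b\|a\|+|\langle a,x\rangle|\big)^2+\tfrac14b^2. \tag{2.2}$$

Thus solutions of (2.1) with bounded levels are bounded, uniformly in $\epsilon$.

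Now let $x_0$ and $x_1$ be as in (i). By [10, Theorem 2.1] they have disjoint open neighborhoods $V_0$ and $V_1$ such that, for small $\epsilon$, (2.1) has exactly one solution $x_i(\epsilon)$ in $V_i$, and $x_i(\epsilon)\to x_i$ as $\epsilon\to0$. Let $F_\epsilon$ be the normal map of (2.1). By homotopy invariance, for small $\epsilon$ its local degrees at the two corresponding points both equal the common sign of $x_0$ and $x_1$.

For $\epsilon>0$ the matrix $M+\epsilon I$ is positive definite. Hence

$$R_\epsilon:=(M+\epsilon I+\partial\psi_C)^{-1}$$

is a Lipschitzian function on $\mathbf R^n$ [10, Theorem 3.1], and the associated normal map $G_\epsilon$ is a homeomorphism of $\mathbf R^n$. We have

$$F_\epsilon=H_\epsilon\circ G_\epsilon,\qquad H_\epsilon(w):=w-\langle a,R_\epsilon(w)\rangle a .$$

Further, $H_\epsilon(y+\rho a)=y+\phi_\epsilon(\rho)a$, where

$$\phi_\epsilon(\rho):=\rho-\langle a,R_\epsilon(y+\rho a)\rangle .$$

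The continuous map $\rho\mapsto R_\epsilon(y+\rho a)$ carries the zeros of $\phi_\epsilon$ bijectively onto the solutions of (2.1), and its inverse is the level. In particular, the levels of $x_0(\epsilon)$ and $x_1(\epsilon)$ are isolated zeros.

The local degree of $G_\epsilon$ is constant. By the composition and restriction properties, $\phi_\epsilon$ therefore has the same nonzero local degree at these two zeros. That is, it changes sign in the same direction at both, and so it has another zero between them.

The corresponding solution of (2.1) lies outside $V_0\cup V_1$, and by (2.2) it remains bounded as $\epsilon\to0$. Any cluster point solves (1.1), differs from $x_0$ and $x_1$, and has its level between theirs. By the first paragraph of the proof, that level is strictly between theirs. This proves (i).

Under the hypothesis of (ii) the levels are distinct, again by the first paragraph. By (2.2), the solutions with levels in a compact interval form a compact set. Its points are isolated, so it is finite. By (i), consecutive solutions have opposite signs. This completes the proof.

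COROLLARY 2.2. *If $\nu(A)\le1$ and (1.1) is everywhere regular, then it has at most one solution for each $y$.*

PROOF. The map $F$ is a local homeomorphism on the connected space $\mathbf R^n$, so all solutions have the same sign. Apply Theorem 2.1(ii).

For comparison we record what the classical properness argument gives. It also shows where a counterexample must be sought.

PROPOSITION 2.3. *Let (1.1) be everywhere regular. If $\langle Ae,e\rangle\ne0$ for every nonzero recession direction $e$ of $C$, then there is exactly one solution for each $y$. If $n\le2$, there is at most one solution for each $y$ without this hypothesis.*

PROOF. Suppose that $F$ is not proper. Then there are $x_k\in C$ and $v_k\in\partial\psi_C(x_k)$ with $\|x_k\|\to\infty$ and $Ax_k+v_k$ bounded. Along a subsequence, $x_k/\|x_k\|$ tends to a recession direction $e$, and $v_k/\|x_k\|\to-Ae$. For fixed $c\in C$ we have $\langle v_k,e\rangle\le0\le\langle v_k,x_k-c\rangle$, whence $\langle Ae,e\rangle=0$.

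Under the stated hypothesis $F$ is therefore a proper local homeomorphism of $\mathbf R^n$, and such a map is bijective [1]. If $n\le2$, then either $\nu(A)\le1$ or $A$ is negative definite, and both cases have been covered.

**3. Everywhere regular equations with several solutions.** We now construct problems whose regularity can be checked by $2\times2$ determinants. The idea is to embed in (1.1) a piecewise affine map of an open half-plane which is locally, but not globally, one-to-one. A term $1/r$ in one of the constraints moves the edge of the half-plane to infinity, so that no regularity condition has to be met there.

Write $u=(\xi,r)\in\mathbf R^2$. Consider finitely many pairwise disjoint half-lines

$$\xi=c+\lambda r,\qquad r>0,$$

which we call *creases*. They divide the half-plane $r>0$ into open *cells*. Let $g_0,\dots,g_m$ be finite polyhedral convex functions on $\mathbf R^2$ which are affine on each cell. Let $X(u,s)$ and $Y(u,s)$ be linear functions of $u$ and of $s\in\mathbf R^m$, and let $\epsilon>0$ and $K\ge0$. For $x=(\xi,r,\tau,s)\in\mathbf R^{3+m}$ define

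$$Ax:=\big(X(u,s),\ \tau,\ -Y(u,s),\ \epsilon s\big), \tag{3.1}$$

$$C:=\{x\mid r>0,\ \ \tau\ge g_0(u)-Kr+1/r,\ \ s_j\ge g_j(u)\ \ (1\le j\le m)\}. \tag{3.2}$$

The set $C$ is closed and convex. Since $\langle Ax,x\rangle=\epsilon\|s\|^2$ when $\xi=\tau=0$, we have $\nu(A)\le2$.

Fix a cell and a set $J\subset\{1,\dots,m\}$, and evaluate all gradients in that cell. Let $s^J(u)$ have components $\langle\nabla g_j,u\rangle$ for $j\in J$ and $0$ for $j\notin J$. Define

$$X(u,s^J(u))=:X_1\xi+X_2r,\qquad Y(u,s^J(u))=:Y_1\xi+Y_2r,$$

$$\theta:=\partial g_0/\partial\xi,\qquad E:=\epsilon\sum_{j\in J}\nabla g_j\nabla g_j^T,$$

$$P:=X_1+E_{11}-\theta Y_1,\qquad Q:=X_2+E_{12}-\theta Y_2,\qquad D:=PY_2-QY_1 .$$

For a crease bounding the cell, put $d:=(\lambda,1)$ and $W:=\lambda Y_1+Y_2$.

LEMMA 3.1. *The problem given by (3.1) and (3.2) is everywhere regular if the numbers*

$$\begin{aligned}
\Delta_1&:=D,\\
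\Delta_2&:=\gamma(D-P)+(h+E_{22})P-(\theta+E_{12})Q,\\
\Delta_3&:=W,\\
\Delta_4&:=(\gamma-\theta\lambda)(W-1)+h+\lambda(\lambda X_1+X_2)+\langle Ed,d\rangle
\end{aligned}$$

*are positive for every cell, every crease bounding it, every $J$, every $h\ge0$ and every $\gamma>K-\partial g_0/\partial r$. In particular, it is everywhere regular for all large $K$ provided that, in every case,*

$$D>P>0\quad\text{and}\quad W>1. \tag{3.3}$$

The first assertion is proved in the appendix. The second follows from it because there are only finitely many cases.

THEOREM 3.2. *In $\mathbf R^5$, with coordinates $(\xi,r,\tau,s_1,s_2)$, let*

$$A=\begin{bmatrix}1&0&0&-3&3\\0&0&1&0&0\\0&-2&0&4&4\\0&0&0&1&0\\0&0&0&0&1\end{bmatrix},$$

$$C=\left\{x\ \middle|\ r>0,\ \ \tau\ge\tfrac12|\xi|+\tfrac1r,\ \ s_1\ge(\xi-r)^+,\ \ s_2\ge(-\xi-r)^+\right\}.$$

*Then $\nu(A)=2$, (1.1) is everywhere regular, and for $y=(0,2,2,0,0)$ it has the two solutions*

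$$x^+=(2,1,3,1,0),\qquad x^-=(-2,1,3,0,1).$$

PROOF. We have

$$\langle Ax,x\rangle=(s_1-\tfrac32\xi)^2+(s_2+\tfrac32\xi)^2-\tfrac72\xi^2+\tau(4s_1+4s_2-r),$$

so the symmetric part of $A$ has three positive and two negative eigenvalues.

The problem has the form (3.1), (3.2), with $\epsilon=1$, $K=0$, and

$$X=\xi-3s_1+3s_2,\qquad Y=2r-4s_1-4s_2.$$

The creases are $\xi=0$ and $\xi=\pm r$. The data of Lemma 3.1 are as follows.

| Case | $(X_1,X_2)$ | $(Y_1,Y_2)$ | $(E_{11},E_{12},E_{22})$ | $\theta$ | $(P,Q,D)$ |
|---|---|---|---|---|---|
| $\xi>r$ and $1\in J$ | $(-2,3)$ | $(-4,6)$ | $(1,-1,1)$ | $\frac12$ | $(1,-1,2)$ |
| $\xi<-r$ and $2\in J$ | $(-2,-3)$ | $(4,6)$ | $(1,1,1)$ | $-\frac12$ | $(1,1,2)$ |
| all other cases | $(1,0)$ | $(0,2)$ | $(0,0,0)$ | $\pm\frac12$ | $(1,\mp1,2)$ |

In every case

$$\Delta_1=\Delta_3=2,\qquad\Delta_2=\gamma+h+\tfrac12,\qquad\Delta_4=\gamma+h+\tfrac12|\lambda| .$$

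These are positive for $\gamma>0$ and $h\ge0$, so the problem is everywhere regular.

Finally, $x^\pm\in C$, and

$$y-Ax^+=(1,-1,0,-1,0),\qquad y-Ax^-=(-1,-1,0,0,-1).$$

These vectors are the gradients of the constraints $\xi-r-s_1\le0$ and $-\xi-r-s_2\le0$, which are active at $x^+$ and $x^-$ respectively. This completes the proof.

Products of copies of this example have many solutions, but they increase both $n$ and $\nu(A)$. The next theorem shows that one additional variable is enough.

THEOREM 3.3. *For each $N\ge2$ there is an everywhere regular problem (1.1) in $\mathbf R^6$, with $\nu(A)=2$ and $C$ semialgebraic, which has at least $N$ solutions for some $y$.*

PROOF. We first construct a planar map taking one value $N$ times. Use the creases

$$\xi=c+kr,\qquad c\in\{2k-1,\,2k,\,2k+1\},\quad k=1,\dots,N.$$

They are pairwise disjoint. For each $k$ they bound two parallel cells, which we call the *$k$th strips*. The other cells are $N-1$ wedges and two outer regions. Let $\zeta(u)$ be the continuous function on the half-plane which equals $\xi-kr$ on the $k$th strips and is constant on each of the other cells.

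For $2k-1\le\zeta\le2k+1$ put

$$q(\zeta):=|\zeta-2k|,\qquad p(\zeta):=k|\zeta-2k|+\tfrac14(\zeta-2k)-\tfrac12k .$$

These formulas agree at the common endpoints, so they define continuous functions on $[1,2N+1]$. For $0\le\eta\le1$ let

$$X^*(u):=\xi-\zeta+\eta p(\zeta),\qquad Y^*(u):=2r+2\eta q(\zeta).$$

For $\eta>0$, let $u_k$ be the point of the $k$th strips at which $\zeta=2k+\frac14$ and $r=\eta/4$. Then

$$X^*(u_k)=\eta/16,\qquad Y^*(u_k)=\eta\qquad(k=1,\dots,N). \tag{3.4}$$

Next we express this map through convex functions. Let $\ell_i(u)=\xi-c_i-\lambda_ir$ be the affine functions defining the creases. A continuous function on the half-plane which is affine on each cell is the sum of an affine function and a linear combination of the $|\ell_i|$. This representation extends it to $\mathbf R^2$. Put $\omega:=L\sum_i|\ell_i|$ and

$$\begin{aligned}
g_1&:=\omega+b\xi+\tfrac12(\zeta-\eta p(\zeta))+q(\zeta),\\
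g_2&:=\omega+b\xi+\tfrac12(\zeta-\eta p(\zeta))-q(\zeta),\\
g_3&:=\omega-b\xi .
\end{aligned}$$

Choose $L$ so large that these functions are convex for all $\eta\in[0,1]$. Then choose $b$ so large that, on every cell and for all such $\eta$,

$$\partial g_1/\partial\xi\ge1,\qquad\partial g_2/\partial\xi\ge1,\qquad\partial g_3/\partial\xi\le-1. \tag{3.5}$$

Complete the data by setting

$$X:=(1+4b)\xi-s_1-s_2+2s_3,\qquad Y:=2r+\eta(s_1-s_2),$$

$$g_0:=\tfrac12\sum_{k=1}^N(\xi-2k+1-kr)^+ .$$

Substituting $s_j=g_j(u)$ in $X$ and $Y$ gives $X^*$ and $Y^*$. Also, $\theta=k/2$ on the $k$th strips.

We verify (3.3), at first with $\epsilon=0$; in that case $D=X_1Y_2-X_2Y_1$. When $\eta=0$ we have $Y=2r$, so that $W=2$, $P=X_1$ and $D=2P$. If moreover $J\ne\{1,2,3\}$, then (3.5) gives

$$X_1\ge\partial X^*/\partial\xi+1\ge1.$$

We may therefore fix $\eta>0$ so small that $W>1$ in every case, and $D>P>0$ whenever $J\ne\{1,2,3\}$.

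For $J=\{1,2,3\}$ the numbers $X_i$ and $Y_i$ are the partial derivatives of $X^*$ and $Y^*$. On the $k$th strips we obtain

$$P=\eta(p'-kq')=\eta/4,\qquad D=2\eta(p'-kq')=\eta/2,$$

and on the other cells $P=1$ and $D=2$. Thus (3.3) holds for $\epsilon=0$, and hence for all small $\epsilon>0$.

It remains to exhibit the solutions. Choose $L_0$ with $g_j(u_k)+L_0>0$ for $j=1,2,3$ and all $k$, and put $\mu_j(u):=\epsilon(g_j(u)+L_0)$. Near $u_k$ the system

$$X^*(u)+\sum_{j=1}^3\mu_j(u)\,\partial g_j/\partial\xi=\eta/16,\qquad Y^*(u)=\eta \tag{3.6}$$

is affine. For $\epsilon=0$ it has determinant $\eta/2$, and by (3.4) it is solved by $u_k$. Fix $\epsilon>0$ so small that (3.3) holds and that, for each $k$, (3.6) has a solution $u_k'$ in the cell of $u_k$ with all $\mu_j(u_k')>0$. Then fix $K$ as in Lemma 3.1, so that the problem is everywhere regular.

For a real number $T$ let

$$y:=(\eta/16,\ T,\ -\eta,\ -\epsilon L_0,\ -\epsilon L_0,\ -\epsilon L_0),$$

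and let $x_k$ be the point with

$$u=u_k',\qquad s_j=g_j(u),\qquad \tau=T-\sum_{j=1}^3\mu_j(u)\,\partial g_j/\partial r .$$

For large $T$ all the $x_k$ belong to $C$. By (3.6), $y-Ax_k$ is the combination, with the positive coefficients $\mu_j(u_k')$, of the gradients of the active constraints $g_j(u)-s_j\le0$. The $x_k$ are therefore $N$ distinct solutions. We know that $\nu(A)\le2$, and Corollary 2.2 excludes $\nu(A)\le1$. This completes the proof.

**4. Applications and examples.** Robinson's sufficient condition for sets $\mathbf R^k\times C'$ [10, Theorem 3.1] asks that a Schur complement be positive definite. For everywhere regular problems, uniqueness survives one negative direction.

COROLLARY 4.1. *Let $C=\mathbf R^k\times C'$, and partition $A$ conformably. Suppose that $A_{11}$ is nonsingular and that $\nu(A_{22}-A_{21}A_{11}^{-1}A_{12})\le1$. If (1.1) is everywhere regular, it has at most one solution for each $y$.*

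PROOF. Eliminating the free variables gives a problem over $C'$ whose matrix is the Schur complement and whose right-hand side is $y^2-A_{21}A_{11}^{-1}y^1$. Taking $y^1=0$ shows that this problem is everywhere regular, so Corollary 2.2 applies.

When the symmetric part has at least three positive eigenvalues, no condition on it weaker than that of Corollary 2.2 will suffice.

COROLLARY 4.2. *Let $S$ be a symmetric matrix with at least three positive eigenvalues. The following are equivalent:*

(a) *Every everywhere regular problem (1.1) with $\frac12(A+A^T)=S$ has at most one solution for each $y$.*

(b) *$S$ has at most one negative eigenvalue.*

PROOF. Corollary 2.2 shows that (b) implies (a). Let $A_0$ and $C_0$ be the data of Theorem 3.2, and let $S_0$ be the symmetric part of $A_0$. If (b) fails, the law of inertia gives a nonsingular $Z$ and a symmetric $S_1$, possibly vacuous, with $Z^TSZ=S_0\oplus S_1$. The problem with

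$$A=Z^{-T}(A_0\oplus S_1)Z^{-1},\qquad C=Z(C_0\times\{0\})$$

then violates (a).

The homeomorphism theorem of [11], quoted below as Proposition A.1, derives unique solvability from a determinant condition on each face of a polyhedron. Our construction shows that it is essential for the number of faces to be finite.

THEOREM 4.3. *There are a matrix $A$ and a closed convex set $C\subset\mathbf R^5$, whose intersection with every bounded box is polyhedral, such that $A$ has positive determinant on every face of $C$ but (1.1) has two solutions for some $y$.*

PROOF. In Theorem 3.2 replace $1/r$ by its piecewise affine interpolant $\beta$ at the points $r=2^i$, $i\in\mathbf Z$. This function is convex and strictly decreasing, and it tends to infinity as $r\downarrow0$. A bounded part of the new set therefore involves only finitely many of its pieces. Since $\beta(1)=1$, the points $x^\pm$ remain solutions.

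The calculation in the appendix applies with $h=0$ and $\gamma=-\beta'>0$, and gives the positive values found in Theorem 3.2. The only new faces are those on which the constraint on $\tau$ is active and $r$ is fixed at a breakpoint. On these the variable $u$ ranges over the $\xi$-axis or over $\{0\}$, and the determinant is $P=1$ or $1$ respectively. This completes the proof.

Theorem 3.2 also has a consequence for parametric methods. As $\xi$ decreases from $2$ to $-2$, the point

$$x(\xi)=\big(\xi,\ 1,\ 3,\ (\xi-1)^+,\ (-\xi-1)^+\big)$$

solves that problem for

$$y(\xi)=\big(\xi-2s_1+2s_2,\ \ 3-s_1-s_2,\ \ 4s_1+4s_2-2,\ \ 0,\ \ 0\big),$$

where $s_1$ and $s_2$ are the last two components of $x(\xi)$. The right-hand side travels once around a triangle, while the solution moves from $x^+$ to $x^-$. Thus the result of continuation can depend on the path of the parameter, although the problem has no singular solution anywhere.

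Linearity is needed in Corollary 2.2. The map

$$f(x)=\big(e^{2x_1}-x_2^2+3,\ \ 4e^{2x_1}x_2-x_2^3\big)$$

of Gale and Nikaidô [4] has positive Jacobian determinant. Since $\partial f_1/\partial x_1>0$, it also satisfies $\nu(f'(x))\le1$ everywhere. Nevertheless $f(0,2)=f(0,-2)$.

Nor can existence be added to the conclusion of that corollary. Let $Ax=(x_1+x_2,-x_1)$ and $C=\{x\mid x_1>0,\ x_2\ge1/x_1\}$. Here $\nu(A)=0$. The method of the appendix gives the determinants $1$ and $1+h$, so the problem is everywhere regular. But every solution has $y_2\le-x_1<0$.

The problem in Theorem 3.2 is likewise not always solvable. Suppose that $x$ solves it for $y=0$. The last two equations say that the multiplier of the constraint on $s_j$ equals $s_j$, and this forces $s_j=g_j(u)$. If $t\ge0$ is the multiplier of the constraint on $\tau$, the third equation is $4(s_1+s_2)=2r+t>0$. By symmetry we may assume that $s_1>0$ and $s_2=0$. The first equation then gives

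$$0=\xi-2s_1+t/2=\xi-r=s_1,$$

a contradiction. We do not know whether an everywhere regular problem which is solvable for all $y$ must be uniquely solvable.

**Appendix.** *Conversion to polyhedral form.* Here we prove Lemma 3.1 by the standard device of straightening a constraint.

Let $B$ be a matrix, and let $b_1,\dots,b_k$ be a basis of the subspace parallel to a face of a convex set. By the *determinant of $B$ on that face* we mean $\det(\langle Bb_j,b_i\rangle)$, taken to be $1$ if $k=0$. Its sign does not depend on the basis.

PROPOSITION A.1 (Robinson [11]). *Let $\hat C\subset\mathbf R^n$ be a nonempty polyhedral convex set. If $B$ has positive determinant on every nonempty face of $\hat C$, then $(B+\partial\psi_{\hat C})^{-1}$ is a single-valued Lipschitzian function on $\mathbf R^n$.*

Near any of its points a polyhedron coincides with a translate of its tangent cone. For strong regularity of a given solution it therefore suffices to check the faces containing that solution.

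PROOF OF LEMMA 3.1. Let $e_r$ and $e_\tau$ be the coordinate vectors of $r$ and $\tau$. On the half-space $r>0$ define the diffeomorphism $\varphi(\hat x):=\hat x+r^{-1}e_\tau$. It maps the part of the polyhedron

$$\hat C:=\{\hat x\mid\tau\ge g_0(u)-Kr,\ \ s_j\ge g_j(u)\ \ (1\le j\le m)\}$$

lying in that half-space onto $C$. With $x=\varphi(\hat x)$, the problem (1.1) becomes

$$0\in\varphi'(\hat x)^T\big(A\varphi(\hat x)-y\big)+\partial\psi_{\hat C}(\hat x). \tag{A.1}$$

At a solution, the derivative of the smooth term is

$$B=\varphi'(\hat x)^TA\varphi'(\hat x)+h\,e_re_r^T,\qquad h:=2r^{-3}\langle Ax-y,e_\tau\rangle .$$

We have $h\ge0$, because $e_\tau$ is a recession direction of $C$.

Suppose that $B$ has positive determinant on each face of $\hat C$ containing $\hat x$. Then the linearization of (A.1) is strongly regular. By the implicit-function theorem [10, Theorem 2.1 and Corollary 2.2], (A.1) has a locally unique solution which is Lipschitzian in $y$, and the same follows for (1.1). It is thus enough to compute these determinants.

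Choose a relative interior point of such a face, with $r>0$. The subspace parallel to the face is the lineality space of the tangent cone to $\hat C$ at that point. Let $J$ index the constraints on $s$ which are active there, and choose a cell whose closure contains the point's $u$-component.

Since the creases are disjoint, there are only two possibilities. If the functions $g_j$ of all active constraints, including $g_0$ when its constraint is active, are differentiable at the point, then $u$ ranges over $\mathbf R^2$ in the lineality space. Otherwise $u$ ranges over the line spanned by the direction $d$ of one crease.

Now apply $\varphi'(\hat x)$ to this subspace. In the image, $s_j=\langle\nabla g_j,u\rangle$ for $j\in J$, and the other $s_j$ are free. The variable $\tau$ is free if its constraint is inactive. If that constraint is active, then

$$\tau=\theta\xi-\gamma r,\qquad\gamma:=K+\hat r^{-2}-\partial g_0/\partial r,$$

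where $\hat r$ is the $r$-coordinate of $\hat x$. The determinant we want is that of the form $\langle Ax,x'\rangle+hrr'$ on this image.

Include in the basis the coordinate vectors of the $s_j$ with $j\notin J$, and let these coordinates vanish on the other basis vectors. By (3.1) the matrix of the form is block triangular, and those coordinates contribute a power of $\epsilon$. What remains is the form

$$(X_1\xi+X_2r)\xi'+\tau r'-(Y_1\xi+Y_2r)\tau'+hrr'+\langle Eu,u'\rangle . \tag{A.2}$$

There are four cases. We give bases in the coordinates $(\xi,r,\tau)$.

(1) If $u$ and $\tau$ are free, the coordinate basis gives

$$\det\begin{bmatrix}X_1+E_{11}&X_2+E_{12}&0\\E_{12}&h+E_{22}&1\\-Y_1&-Y_2&0\end{bmatrix}=D=\Delta_1 .$$

(2) If $u$ is free and $\tau=\theta\xi-\gamma r$, the basis $(1,0,\theta)$, $(0,1,-\gamma)$ gives

$$\det\begin{bmatrix}P&Q\\\theta+E_{12}+\gamma Y_1&h+E_{22}+\gamma(Y_2-1)\end{bmatrix}=\Delta_2 .$$

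(3) If $u\in\mathbf Rd$ and $\tau$ is free, take the basis $(\lambda,1,0)$, $(0,0,1)$. The off-diagonal entries are $1$ and $-W$, and the last diagonal entry is $0$. The determinant is $W=\Delta_3$.

(4) If $u\in\mathbf Rd$ and $\tau=\theta\xi-\gamma r$, the value of (A.2) on the vector $(\lambda,1,\theta\lambda-\gamma)$ is $\Delta_4$.

All four numbers are positive by hypothesis, and this completes the proof.
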